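# Asymptotically Optimal Probing for Closed-Loop Identification of ARMAX Systems under Hard Output Perturbation Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plant under a fixed controller can be identified by adding a probing signal to its input, but the signal and the output perturbation it causes must usually stay within limits. Hu, Zachariah, Wigren and Stoica solved a one-step version of this design problem for ARMAX systems, with the limits imposed on an estimated model. We solve it asymptotically over the whole experiment, with the limits imposed on the true system. We assume an identifiable model, i.i.d. sub-Gaussian noise with a known tail constant, a constant reference, a start from rest, and a known compact parameter set on which the loop and the predictor are stable.

For arbitrarily tight nonzero limits and any $\alpha\in(0,1)$, our design meets the limits at all times with probability at least $1-\alpha$. Its D-efficiency after $N$ samples, relative to the best causal design that knows the system, is almost surely at least $1-O(\sqrt{\log\log N/N})$. This rate cannot be improved in general. The design uses dynamic programming and occasional global model fits. For symmetric limits, explicit sinusoids can replace the dynamic program, with asymptotic efficiency at least $1/5$. The efficiency of the one-step rule can be arbitrarily close to zero.

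## 1 Introduction

The accuracy of an identified model depends on the experiment that produced the data [2]. In closed loop, the richness of external excitation needed for identifiability is well understood [3]. It is harder to find the most informative experiment when signal amplitudes are limited, because both the information and the output limits depend on the unknown system.

Given a nominal model, amplitude limits have been treated by nonconvex optimization [5,6], by stationary inputs on a finite alphabet [7], and by Markov decision processes [8]. Adaptive methods dispense with the nominal model and can match an oracle when the constraints concern input power or spectra [9–11]. Learning under hard constraints has been studied for control costs [12]. Liu and Khosravi [13] give a safe online input design for FIR models with Gaussian noise and a Gaussian prior. Their guarantees concern safety, recursive feasibility and a shrinking covariance, rather than optimal accuracy.

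The closest work is that of Hu et al. [1]. Their Theorem 3 gives, in closed form, the probing value that minimizes the determinant of the next estimated covariance, subject to a limit on the next estimated perturbation. Related one-step rules appear in [14,15]. That theorem does not bound the true perturbation or the long-run loss of information, and recursive feasibility is shown only for sufficiently wide limits.

Under Assumptions 1–3 below, we obtain:

- A design that is feasible for *all* limits with zero in their interior and, with a prescribed probability, meets them on the *true* system at *all* times. It asymptotically attains the D-optimal information among *all causal designs*, including those that know the system and feed back its innovations (Theorems 1 and 2).
- The convergence rate $\sqrt{\log\log N/N}$, and a scalar example in which no design with the same guarantee on the limits has a better rate (Theorem 4).
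- For symmetric limits, a variant with explicit probing signals and asymptotic efficiency at least $1/5$ (Theorem 3). The rule of [1] has no such constant, even for first-order systems (Proposition 3).

These guarantees cost more than the method of [1]. We assume more about the noise and the prior knowledge, we need a global model fit and a confidence set at $O(\log N)$ times, and the optimal design is not in closed form.

Several ingredients are borrowed. The weighting by inverse information is Wynn's [16], and its use with sinusoids goes back to Mehra [4]. Geometric epochs are used in [10], diminishing dither in [17], and constraint tightening in [12,13]. The confidence sets are split likelihood ratio sets [18]. What we add is a way to join independently planned blocks without violating the limits, and an analysis showing that the loss is linear in the model error although the planning rule is discontinuous.

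Section 2 states the problem. Section 3 studies informativeness, feasibility and the attainable information. Section 4 gives the designs, and Section 5 treats two examples analytically.

*Notation:* $q^{-1}$ is the unit delay and $(x)_+=\max\{x,0\}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The letters $c,c'$ denote positive deterministic constants. They may change between occurrences and depend on the problem data, but not on time.

## 2 Problem formulation

Consider the loop
$$
A(q;\theta)y_t=B(q;\theta)u_t+C(q;\theta)e_t,\qquad u_t=K(q)(r_t-y_t)+d_t, \tag{1}
$$
with a known controller $K=L/M$ and a probing signal $d_t$. The polynomials $A,B,C$ in $q^{-1}$ have nominal degrees $n_a,n_\beta,n_c$. The constant terms of $A,C,M$ are one, and that of $B$ is zero. An unknown delay is absorbed in $B$, as in [1]. The vector $\theta\in\mathbb R^n$ lists the free coefficients of $B,A,C$, and $\theta_\circ$ is its true value.

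**Assumption 1 (Innovations).** The $e_t$, $t\ge1$, are i.i.d. with unknown law $\mu$, mean zero and variance $\lambda>0$. A constant $\bar\lambda$ is known such that $\mathbb E\exp(xe_t)\le\exp(\bar\lambda x^2/2)$ for all real $x$.

**Assumption 2 (Identifiability).** At $\theta_\circ$, no factor is common to all of $A,B,C$, and at least one of them has its full nominal degree.

**Assumption 3 (Operating conditions).** A compact set $\Theta\ni\theta_\circ$ is known on which $C$ and $P=AM+BL$ are stable. All signals vanish for $t\le0$, and $r_t$ is a known constant for $t\ge1$.

Solving (1) gives
$$
Py_t=BMd_t+CMe_t+BLr_t,\qquad Pu_t=AMd_t-CLe_t+ALr_t. \tag{2}
$$
Put $g(q;\theta)=qBM/P=\sum_{i\ge0}g_i(\theta)q^{-i}$. The output perturbation caused by probing is $\delta_{t+1}=g(q;\theta_\circ)d_t$. The limits are
$$
d_t\in\mathbb D=[d_{\min},d_{\max}],\qquad \delta_{t+1}\in\mathbb Y=[\delta_{\min},\delta_{\max}], \tag{3}
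$$
where both intervals are bounded and have zero in their interior. Let $\bar d=\max\{-d_{\min},d_{\max}\}$ and $\underline\delta=\min\{-\delta_{\min},\delta_{\max}\}$.

The prediction error is $\varepsilon_t(\theta)=C^{-1}(Ay_t-Bu_t)$. Its negative gradient at $\theta_\circ$ is $\psi_t=C(q;\theta_\circ)^{-1}\varphi_t$, where
$$
\varphi_t=[u_{t-1},\dots,u_{t-n_\beta},-y_{t-1},\dots,-y_{t-n_a},e_{t-1},\dots,e_{t-n_c}]^\top .
$$
Substituting (2) gives
$$
\psi_{t+1}=F(q;\theta_\circ)d_t+\Gamma(q;\theta_\circ)e_t+\bar\psi(\theta_\circ)+\text{an exponentially decaying transient}. \tag{4}
$$
The filters $F,\Gamma$ have denominator $CP$, and $\bar\psi$ is the steady-state response to the reference. All three are known functions of the parameter.

The information matrix is $\mathcal I_N=\sum_{t=1}^N\psi_{t+1}\psi_{t+1}^\top$. The usual large-sample error covariance is $\lambda\mathcal I_N^{-1}$, so we seek to maximize $\det\mathcal I_N$.

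A *causal design* is a $\mathbb D$-valued process $d_t$ adapted to a filtration $(\mathcal F_t)$ for which $e_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. It may be randomized and may use $\theta_\circ$ and $\mu$. Let $\mathcal S_N$ be the closure of the set of matrices $\mathbb E\mathcal I_N/N$ given by causal designs that almost surely satisfy (3) for $t\le N$. These sets are uniformly bounded. They are convex, since two designs can be mixed by an initial coin toss.

Let $X_N$ maximize the determinant on $\mathcal S_N$. Let $\mathcal I_*$ be a limit point of $(X_N)$ with $\det\mathcal I_*=\limsup_N\det X_N$. Theorem 1 shows that $\mathcal I_*\succ0$. The *efficiency* of an experiment is
$$
\operatorname{eff}_N=D(\mathcal I_N)/N,\qquad D(X)=(\det X/\det\mathcal I_*)^{1/n}. \tag{5}
$$
The goal is to satisfy (3) and achieve $\operatorname{eff}_N\to1$ without knowing $\theta_\circ$ or $\mu$.

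## 3 Analysis

By compactness and Cauchy's estimates, there is a known $\rho\in(0,1)$ such that the impulse responses $f_i$ of $g,F,\Gamma,1/C$ and the other filters in (2) and (4) satisfy
$$
|f_i(\theta)|\le c\rho^i,\qquad |f_i(\theta)-f_i(\theta')|\le c\rho^i|\theta-\theta'|\qquad(\theta,\theta'\in\Theta). \tag{6}
$$
We can therefore choose, before the experiment, $\kappa\in[\sqrt\rho,1)$, $\gamma>0$ with $\pm\gamma\in\mathbb D$, and $\Lambda>0$ such that on $\Theta$
$$
\sum_{i\ge0}|g_i(\theta)|\big[\bar d(\kappa^{-i}-1)+\gamma\kappa^{-i}\big]\le\underline\delta/2, \tag{7}
$$
$$
\bar d\sum_{i\ge0}|g_i(\theta)-g_i(\theta')|\le\Lambda|\theta-\theta'|\,\underline\delta/2. \tag{8}
$$

Divide time into consecutive *epochs* $E_1,E_2,\dots$. Epoch $j$ consists of *blocks* of lengths $k=1,2,\dots,2^j$, so its length is $N_j=2^{j-1}(2^j+1)$. We write $s\in\{1,\dots,k\}$ for the position of $t$ in its block. Our signals have the form
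$$
\boxed{\,d_t=(1-\sigma_t)v_s+\gamma\sigma_t\xi_t,\qquad \sigma_t=\max\{m_j,\kappa^{s-1},\kappa^{k-s}\}.\,} \tag{9}
$$
The *margin* $m_j\in[0,1]$ is fixed before epoch $j$ starts. The *planned value* $v_s\in\mathbb D$ is chosen after $y_t$ is measured. An independent fair sign $\xi_t$ is then drawn. By convexity, $d_t\in\mathbb D$.

Set $\sigma_t=1$ for $t\le0$. Since $\sigma_t=1$ at both ends of every block,
$$
\kappa^i\sigma_t\le\sigma_{t-i}\le\kappa^{-i}\sigma_t\qquad(i\ge0). \tag{10}
$$

To bound the noise we use the envelope $w_t=1+\sum_{i\ge0}\kappa^i|e_{t-i}|$, which satisfies $w_{t-i}\le\kappa^{-i}w_t$. A filter obeying (6) thus preserves each of the bounds $cw_t$ and $c\sigma_t$. In particular, $|u_t|,|y_t|,|\psi_{t+1}|,|\varepsilon_t(\theta)|\le cw_t$.

Put $\ell_j=\sqrt{\log j/N_j}$. Below, *eventually* means almost surely for all large $j$.

**Lemma 1.** *(a) Eventually, $\sum_{t\in J}w_t^2\le c(|J|+j)$ for every interval $J$ within the first $j$ epochs, and $\sum_{t\in E_j}\sigma_tw_t^2\le c(m_j+\ell_j)N_j$.*

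*(b) For $j\ge1$ and $i\ge0$, let $(X_t^{j,i})_{t\in E_j}$ be martingale differences with $|X_t^{j,i}|\le cw_tw_{t-i}$. Eventually, for all $i$, their partial sums are at most $c'\sqrt{i+1}\,\ell_jN_j$ in absolute value.*

The proof is in Appendix A.

### 3.1 Informativeness

A large margin makes the data informative, however the planned values depend on the noise. Let $S_j=\sum_{t\in E_j}\psi_{t+1}\psi_{t+1}^\top$.

**Proposition 1.** *For each $m>0$ there is $c_m>0$ such that, for any signal (9), eventually $m_j\ge m$ implies $S_j\succeq c_mN_jI$.*

*Proof.* Define
$$
\Phi_t=[u_t,e_t,\dots,u_{t-n},e_{t-n}]^\top,\qquad \Xi_t=[\xi_t,e_t,\dots,\xi_{t-n},e_{t-n}]^\top .
$$
Consider $N_j^{-1}\sum_{E_j}\Phi_t\Xi_t^\top$. In an entry below the diagonal, the factor from $\Phi_t$ is determined before the factor from $\Xi_t$ is drawn. Such entries tend to zero by Lemma 1, since shifting the summation range by at most $n$ steps changes a sum by $O(j)$.

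Likewise, $u_t-\gamma\sigma_t\xi_t$ is determined before $\xi_t$. So the diagonal entries are $\gamma N_j^{-1}\sum_{E_j}\sigma_t+o(1)$ and $\lambda+o(1)$. All entries are bounded. When $m_j\ge m$, the smallest singular value is therefore bounded below. Since $\sum_{E_j}|\Xi_t|^2\le cN_j$, Cauchy–Schwarz gives $\sum_{E_j}\Phi_t\Phi_t^\top\succeq c'N_jI$, with $c'$ depending on $m$.

For $x\in\mathbb R^n$, write $x^\top\varphi_t=B'u_t-A'y_t+C'e_t$, where $A',B',C'$ have zero constant terms. With the true $A,B,C$,
$$
AC\,x^\top\psi_{t+1}=(AB'-A'B)u_{t+1}+(AC'-A'C)e_{t+1}=z(x)^\top\Phi_t
$$
for a linear map $z$.

This map is injective. If $z(x)=0$, Bézout's identity for $A,B,C$ gives $(A',B',C')=R\cdot(A,B,C)$ for a polynomial $R$ with zero constant term. The degree condition in Assumption 2 forces $R=0$.

Thus $|z(x)|\ge c'|x|$. As $AC$ is a finite filter,
$$
\sum_{E_j}(z(x)^\top\Phi_t)^2\le c\,x^\top S_jx+cj|x|^2,
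$$
which proves the claim. ∎

### 3.2 Feasibility

The plans of length $T$ that are admissible for the model $\theta$, started from rest, form the polytope
$$
\mathcal V_T(\theta)=\Big\{v\in\mathbb D^T:\ \sum_{i<s}g_i(\theta)v_{s-i}\in\mathbb Y\ \text{ for }s\le T\Big\}.
$$
It contains zero. We will use the fact that, for $\sigma\in[0,1]$, every point within $\sigma\underline\delta$ of $(1-\sigma)\mathbb Y$ lies in $\mathbb Y$.

**Lemma 2.** *Let $\theta,\theta'\in\Theta$.*

*(a) Suppose $x_t\in\mathbb D$ for all integers $t\le t_0+T$, and $g(q;\theta)x_t\in\mathbb Y$ for $t_0<t\le t_0+T$. Then $v_s=(1-\kappa^{s-1})x_{t_0+s}$ defines an element of $\mathcal V_T(\theta)$.*

*(b) $(1-\Lambda|\theta-\theta'|)_+\mathcal V_T(\theta)\subset\mathcal V_T(\theta')$.*

*Proof.* With $t=t_0+s$,
$$
\sum_{i<s}g_iv_{s-i}=(1-\kappa^{s-1})g(q)x_t-\sum_{i\ge0}g_i\big(\min\{1,\kappa^{s-1-i}\}-\kappa^{s-1}\big)x_{t-i}.
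$$
By (7), the last sum has modulus at most $\kappa^{s-1}\underline\delta$. This proves (a). Part (b) follows from (8) and the same fact about $\mathbb Y$. ∎

The next result allows each block to be planned as if the system were at rest.

**Proposition 2.** *Consider a block of length $k$ of the signal (9). Suppose its plan lies in $\mathcal V_k(\theta)$ for some $\theta\in\Theta$, and $m_j\ge\min\{1,\Lambda|\theta-\theta_\circ|\}$. Then (3) holds throughout the block, whatever plans and margins were used earlier.*

*Proof.* With $g_i=g_i(\theta_\circ)$, write
$$
\delta_{t+1}=(1-\sigma_t)\sum_{i<s}g_iv_{s-i}+\sum_{i\ge0}g_ix_i,
$$
where $x_i=d_{t-i}-(1-\sigma_t)v_{s-i}$ for $i<s$, and $x_i=d_{t-i}$ for $i\ge s$.

For $i<s$, (10) gives $|\sigma_t-\sigma_{t-i}|\le\sigma_t(\kappa^{-i}-1)$. For $i\ge s$, applying (10) at the start of the block gives
$$
1-\sigma_{t-i}\le1-\kappa^{i-s+1}\le\kappa^{s-1-i}-1\le\sigma_t(\kappa^{-i}-1).
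$$
In both cases $|x_i|\le\sigma_t[\bar d(\kappa^{-i}-1)+\gamma\kappa^{-i}]$. By (7), the second sum has modulus at most $\sigma_t\underline\delta/2$.

The first term vanishes if $m_j=1$. Otherwise, by (8), it is within $\sigma_t\underline\delta/2$ of $(1-\sigma_t)\mathbb Y$. Hence $\delta_{t+1}\in\mathbb Y$. ∎

### 3.3 Attainable information

Fix a model $\theta\in\Theta$ and a weight $W\succeq0$. For a plan $v$ and noise values $z$, define the nominal gradient and the reward by
$$
\chi_s=\bar\psi(\theta)+\sum_{i<s}\big(F_i(\theta)v_{s-i}+\Gamma_i(\theta)z_{s-i}\big),\qquad f(v,z)=\sum_{s=1}^T\chi_s^\top W\chi_s. \tag{11}
$$
Let $\mathcal V\subset\mathbb D^T$ be a nonempty polytope and $\nu$ a law with finite variance. Starting from $V_T=f$, set
$$
U_s(v_{<s},z_{\le s})=\max_{v_s}V_s(v_{\le s},z_{\le s}),\qquad V_{s-1}=\int U_s\,d\nu(z_s). \tag{12}
$$
The maximum is over those $v_s$ for which $v_{\le s}$ extends to an element of $\mathcal V$. They form a nonempty interval whose endpoints are continuous in $v_{<s}$. So all these functions are continuous, and the smallest maximizer is measurable.

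Displaying only the argument $z_s$ of $U_s$, we obtain by telescoping
$$
f(v,z)\le V_0+\sum_{s=1}^T\Big(U_s(z_s)-\int U_s\,d\nu\Big)\qquad(v\in\mathcal V), \tag{13}
$$
with equality if every $v_s$ is a maximizer. Hence $V_0$ is the largest expected reward of a causal plan when the $z_s$ are i.i.d. with law $\nu$. For $\mathcal V=\mathcal V_T(\theta)$, denote this value by $h_T(W;\theta,\nu)$.

We measure the error in $\nu$ by
$$
\zeta(\nu)=\int(1+|x|)\,\big|\nu(-\infty,x]-\mu(-\infty,x]\big|\,dx.
$$

**Lemma 3.** *Let $\zeta(\nu)\le1$ and $b_s=1+\sum_{l<s}\rho^{s-l}|z_l|$. Uniformly in $T,\theta,\mathcal V$,*
$$
|U_s(x)-U_s(x')|\le c\|W\|\,|x-x'|\,(b_s+|x|+|x'|),\qquad \Big|\int U_s\,d(\nu-\mu)\Big|\le c\|W\|b_s\zeta(\nu). \tag{14}
$$
*Moreover,*
$$
h_T(W;\theta,\nu)\ge T\operatorname{tr}(W\mathcal I_*)-c\|W\|\big(1+T|\theta-\theta_\circ|+T\zeta(\nu)\big). \tag{15}
$$

*Proof.* By homogeneity take $\|W\|=1$. By (6), changing $z_s$ from $x$ to $x'$ changes $f$ by at most
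$$
c|x-x'|\Big(1+|x|+|x'|+\sum_{l\ne s}\rho^{|l-s|}|z_l|\Big).
$$
This bound does not involve $v$, and $\mathcal V$ does not involve $z$. The bound therefore survives every maximization in (12). Each integration replaces one $|z_l|$, $l>s$, by its $\nu$-mean, which is at most $\mathbb E|e_1|+1$. This gives the first inequality in (14). Integration by parts gives the second.

We prove (15) by three comparisons. First, insert the optimal plan for $\mu$ into (13) for $\nu$, and take expectations under $\mu$. By (14),
$$
h_T(W;\theta,\mu)\le h_T(W;\theta,\nu)+cT\zeta(\nu).
$$
Second, scale the optimal plan for $\theta_\circ$ as in Lemma 2(b). By (6),
$$
h_T(W;\theta_\circ,\mu)\le h_T(W;\theta,\mu)+cT|\theta-\theta_\circ|.
$$
Third, take any causal design and a window $t=t_0+s$, $1\le s\le T$. Use $\theta_\circ$, $v_s=(1-\kappa^{s-1})d_t$ and $z_s=e_t$ in (11). From (4), (6) and $\rho\le\kappa^2$, we get $|\psi_{t+1}-\chi_s|\le c\kappa^sw_t$. Therefore
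$$
\sum_{s=1}^T\psi_{t+1}^\top W\psi_{t+1}\le f(v,z)+c\sum_{s=1}^T\kappa^sw_t^2. \tag{16}
$$
If the design satisfies (3), then $v\in\mathcal V_T(\theta_\circ)$ by Lemma 2(a), so the right side has mean at most $h_T(W;\theta_\circ,\mu)+c$. Sum over consecutive windows and pass to the limit defining $\mathcal I_*$. This gives $T\operatorname{tr}(W\mathcal I_*)\le h_T(W;\theta_\circ,\mu)+c$, and (15) follows. ∎

Although $\mathcal I_*$ was defined through expectations, it also limits individual experiments.

**Theorem 1.** *Under Assumptions 1–3, $\mathcal I_*\succ0$. For any causal design, almost surely on the event that (3) fails only finitely often,*
$$
\limsup_N N^{-1}\operatorname{tr}(\mathcal I_*^{-1}\mathcal I_N)\le n,\qquad\text{and hence}\qquad\limsup_N\operatorname{eff}_N\le1.
$$

*Proof.* The signal (9) with $m_j\equiv1$ and zero plans satisfies (3) by Proposition 2. By Proposition 1 and Fatou's lemma, it has $\mathbb E\mathcal I_N\succeq c'NI$ for large $N$. Thus $\mathcal I_*\succ0$.

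Put $W=\mathcal I_*^{-1}$ and $h_T=h_T(W;\theta_\circ,\mu)$. Applying the optimal plan directly from time 1, and using (4), shows that
$$
h_T\le T\max_{X\in\mathcal S_T}\operatorname{tr}(WX)+c.
$$
When $X_T\succ0$, its optimality on the convex set $\mathcal S_T$ gives $\operatorname{tr}(X_T^{-1}X)\le n$ on that set. Taking a subsequence with $X_T\to\mathcal I_*$ yields $\liminf_T h_T/T\le n$.

Now fix $T$ and cut the given experiment into windows as in (16). In each window, follow $v$ as long as it extends to an element of $\mathcal V_T(\theta_\circ)$, and use the smallest admissible values from then on. The modified plan is causal. Its reward has conditional mean at most $h_T$ and a uniformly bounded second moment. It equals $v$ in every window where (3) holds.

By the strong law for martingales, the average reward per window has upper limit at most $h_T$. The error terms in (16) total at most $cN/\sqrt T$ for large $N$, by Cauchy–Schwarz and the bound $\sum_{t\le N}w_t^4\le cN$ of Appendix A. On the stated event, therefore,
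$$
\limsup_N N^{-1}\operatorname{tr}(W\mathcal I_N)\le h_T/T+c/\sqrt T.
$$
Let $T\to\infty$ along the subsequence. The bound on $\operatorname{eff}_N$ follows from the arithmetic–geometric mean inequality. ∎

## 4 Design method

### 4.1 Estimates and margins

Start with $\Theta_0=\Theta$, any $\hat\theta_0\in\Theta$, and the point mass $\hat\mu_0$ at zero. After epoch $j$, let $\hat\theta_j$ be a measurable minimizer over $\Theta$ of $Q_j(\theta)=\sum_{t\in E_j}\varepsilon_t(\theta)^2$. Let $\hat\mu_j$ be the empirical law of $\varepsilon_t(\hat\theta_j)$, $t\in E_j$, and put
$$
\Theta_j=\Big\{\theta\in\Theta:\ Q_j(\theta)\le Q_j(\hat\theta_{j-1})+2\bar\lambda\log\frac{j(j+1)}{\alpha}\Big\}. \tag{17}
$$
Note that $\hat\theta_j\in\Theta_j$. The margin in epoch $j$ is $m_j=\min\{1,\Lambda\operatorname{diam}\Theta_{j-1}\}$.

### 4.2 Asymptotically optimal probing

Each epoch $j$ starts with $H_0=I$. For its block of length $k$, form (11) and (12) with
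$$
T=k,\qquad \theta=\hat\theta_{j-1},\qquad \nu=\hat\mu_{j-1},\qquad \mathcal V=\mathcal V_k(\hat\theta_{j-1}),\qquad W=H_{k-1}^{-1}.
$$
At position $s$, compute the residual $z_s=\varepsilon_t(\hat\theta_{j-1})$ and apply (9) with
$$
\boxed{\,v_s=\text{the smallest maximizer in (12)}.\,} \tag{18}
$$
After the block, set $H_k=H_{k-1}+\sum_{s\le k}\chi_s\chi_s^\top$.

**Remark 1.** Rule (18) maximizes $\chi_s^\top W\chi_s$ plus the value of the rest of the block. That value depends on the past only through the states of $g,F,\Gamma$. The objective in [1, Theorem 3] corresponds to the first term alone.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\alpha\in(0,1)$. For any limits (3), the design above is well defined at every step, has $d_t\in\mathbb D$, and satisfies the following.*

*(i) With probability at least $1-\alpha$, the limits (3) hold for all $t$. Almost surely, they hold for all large $t$.*

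*(ii) Almost surely, $\mathcal I_N/N\to\mathcal I_*$ and, for all large $N$,*
$$
\operatorname{eff}_N\ge1-c\sqrt{\frac{\log\log N}{N}}.
$$

*(iii) If $\theta_\circ$ is interior to $\Theta$, a minimizer $\check\theta_N$ of $\sum_{t\le N}\varepsilon_t(\theta)^2$ over $\Theta$ satisfies $\sqrt N(\check\theta_N-\theta_\circ)\to\mathcal N(0,\lambda\mathcal I_*^{-1})$ in distribution.*

*Proof.* Write $\tilde\theta=\theta-\theta_\circ$ and $\Delta_t(\theta)=\varepsilon_t(\theta)-e_t$. Subtracting the true system equation from the definition of $\varepsilon_t$ gives the exact identity
$$
\Delta_t(\theta)=-\frac{1}{C(q;\theta)}\varphi_t^\top\tilde\theta=-\frac{C(q;\theta_\circ)}{C(q;\theta)}\psi_t^\top\tilde\theta. \tag{19}
$$
Thus $\Delta_t(\theta)$ is predictable and $|\Delta_t(\theta)|\le c|\tilde\theta|w_t$.

*Step 1: the limits.* With $\Delta_t=\Delta_t(\hat\theta_{j-1})$,
$$
Q_j(\theta_\circ)-Q_j(\hat\theta_{j-1})=-\sum_{E_j}(2e_t\Delta_t+\Delta_t^2).
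$$
By Assumption 1 and successive conditioning,
$$
\mathbb E\exp\frac{Q_j(\theta_\circ)-Q_j(\hat\theta_{j-1})}{2\bar\lambda}\le1.
$$
Markov's inequality gives $\mathbb P(\theta_\circ\notin\Theta_j)\le\alpha/(j(j+1))$. When $\theta_\circ\in\Theta_{j-1}$, Proposition 2 applies to every block of epoch $j$. The union bound and the Borel–Cantelli lemma prove (i).

*Step 2: model errors.* Put $\eta_j=m_j+\ell_j$ and $\Omega_j=\eta_jN_j$. For large $j$ we have $\Omega_j\ge2^j$. We claim that eventually
$$
|\hat\theta_{j-1}-\theta_\circ|\le cm_j,\qquad\zeta(\hat\mu_{j-1})\le c\eta_j. \tag{20}
$$
The first bound follows from Step 1 and the boundedness of $\Theta$.

For the second, let $\mu'$ be the empirical law of the true innovations in $E_{j-1}$. Moving one atom from $x$ to $x'$ changes $N_{j-1}\zeta$ by at most $(1+|x|+|x'|)|x-x'|$. Hence $\zeta(\hat\mu_{j-1})\le\zeta(\mu')+cm_j$, by (19) and Lemma 1(a). The same observation bounds the Doob martingale increments of $N_{j-1}\zeta(\mu')$ by $cw_t^2$. Also,
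$$
\mathbb E\zeta(\mu')\le N_{j-1}^{-1/2}\int(1+|x|)\sqrt{\mu(-\infty,x]\,\mu(x,\infty)}\,dx\le c\ell_j.
$$
Lemma 1(b) now gives (20).

The difference $\psi_{t+1}-\chi_s$ has three sources. Signals from before the block and the reference transient contribute at most $c\kappa^sw_t$. The differences between applied and planned values contribute at most $c\sigma_t$, by (10). Parameter and residual errors contribute at most $cm_jw_t$. So $|\psi_{t+1}-\chi_s|\le c\sigma_tw_t$, and Lemma 1(a) gives, eventually,
$$
\sum_{t\in E_j}\big\|\psi_{t+1}\psi_{t+1}^\top-\chi_s\chi_s^\top\big\|\le c\Omega_j. \tag{21}
$$

*Step 3: reward.* In Steps 3 and 4, take $j$ large and suppose $\eta_j\le\eta_\circ$. Here $\eta_\circ>0$ is a constant small enough that (20) gives $\zeta(\hat\mu_{j-1})\le1$.

Rule (18) is unchanged by scaling $W$, so for the analysis we use
$$
W_k=\frac{H_{k-1}^{-1}}{\operatorname{tr}(H_{k-1}^{-1}\mathcal I_*)},\qquad Y_k=\operatorname{tr}\big(W_k(H_k-H_{k-1})\big).
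$$
Then $\|W_k\|\le\|\mathcal I_*^{-1}\|$ and $\operatorname{tr}(W_k\mathcal I_*)=1$. The number $Y_k$ is the reward of block $k$.

Equality holds in (13). By (15) and (20), $V_0\ge k-c(1+k\eta_j)$. By (14),
$$
U_s(z_s)-\int U_s\,d\hat\mu_{j-1}=\Big(U_s(e_t)-\int U_s\,d\mu\Big)+O(\eta_jw_t^2).
$$
Multiply the term in parentheses by the indicator of $\zeta(\hat\mu_{j-1})\le1$, which is determined before the epoch. The result is a martingale difference bounded by $cw_t^2$. Lemma 1 therefore gives, with $\tau=1$,
$$
\sum_{i\le k}Y_i\ge\tau\frac{k(k+1)}2-c\Omega_j\qquad(k\le2^j). \tag{22}
$$
We keep the symbol $\tau$ because the next steps work for any fixed $\tau>0$.

*Step 4: from reward to determinant.* Let $D_k=D(H_k)$. We have $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, and $\operatorname{tr}(H^{-1}\mathcal I_*)\ge n/D(H)$ for $H\succ0$. Hence
$$
\log\frac{D_k}{D_{k-1}}\ge\frac1n\log\Big(1+\frac{nY_k}{D_{k-1}}\Big)\ge\frac{Y_k}{D_{k-1}+nY_k}.
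$$
Since $D_k-D_{k-1}\ge D_{k-1}\log(D_k/D_{k-1})$, we get both
$$
D_k-D_{k-1}\ge Y_k-nY_k\log\frac{D_k}{D_{k-1}}\qquad\text{and}\qquad D_k-D_{k-1}\ge Y_k-\frac{nY_k^2}{D_{k-1}}. \tag{23}
$$

Lemma 1(a) gives $\operatorname{tr}(H_i-H_{i-1})\le c(i+j)$. For $k\ge\sqrt{\Omega_j}\ge j$, it follows that $\max_{i\le k}Y_i\le ck$ and $D_k\le ck^2$. Summing the first inequality in (23) yields
$$
D_k\ge\tau k^2/2-c\Omega_j-ck\log k.
$$
Thus $D_k\ge\tau k^2/4$ for $k_1\le k\le2^j$, where $k_1=\lceil c'\sqrt{\Omega_j}\rceil$ with $c'$ large.

For $i>k_1$, the second inequality in (23) now gives $D_i-D_{i-1}\ge Y_i-c$. Sum this, and use (22) and $\sum_{i\le k_1}Y_i\le ck_1^2$. We obtain
$$
D_k\ge\tau\frac{k(k+1)}2-c\Omega_j\qquad(k\le2^j), \tag{24}
$$
the case $k\le k_1$ being trivial.

*Step 5: the margins shrink.* Take $k=2^j$ in (24) and decrease $\eta_\circ$ if necessary. Then $D(H_k)\ge\tau N_j/2$ and $\operatorname{tr}H_k\le cN_j$, so $H_k\succeq c'N_jI$. By (21), after a further decrease of $\eta_\circ$, a bound of the same form holds for $S_j$.

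If instead $\eta_j>\eta_\circ$, then $m_j\ge\eta_\circ/2$ for large $j$, and Proposition 1 applies. So eventually $S_j\succeq c'N_jI$ in *every* epoch.

By (19), $\psi_t^\top\tilde\theta$ is obtained from $\Delta_t(\theta)$ through a uniformly stable filter. Values from before the epoch and the shift of one index contribute $O(j|\tilde\theta|^2)$ to the sums of squares. Hence, uniformly on $\Theta$,
$$
c'N_j|\tilde\theta|^2\le\sum_{E_j}\Delta_t(\theta)^2\le cN_j|\tilde\theta|^2.
$$
Expanding $1/C(q;\theta)$ in (19) and applying Lemma 1(b) gives, also uniformly,
$$
\Big|\sum_{E_j}e_t\Delta_t(\theta)\Big|\le c|\tilde\theta|\sum_{i\ge0}\rho^i\Big|\sum_{E_j}e_t\varphi_{t-i}\Big|\le c|\tilde\theta|\ell_jN_j.
$$
Therefore
$$
c'|\tilde\theta|^2-c\ell_j|\tilde\theta|\le\frac{Q_j(\theta)-Q_j(\theta_\circ)}{N_j}\le c|\tilde\theta|^2+c\ell_j|\tilde\theta|. \tag{25}
$$
The left inequality gives $|\hat\theta_j-\theta_\circ|\le c\ell_j$ eventually. The right inequality, applied at $\hat\theta_{j-1}$, then bounds the threshold in (17) by $Q_j(\theta_\circ)+c\ell_j^2N_j$. Using the left inequality again gives $\operatorname{diam}\Theta_j\le c\ell_j$. Thus eventually $\eta_j\le c\ell_j$, and (24) holds in every late epoch.

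*Step 6: efficiency.* For a time $N$, let $\hat H$ be the sum, over all epochs begun by then, of the last matrix $H_k$ computed in each. The epochs grow geometrically, so their $\Omega_j$ sum to at most $c\sqrt{N\log\log N}$ for large $N$. The unfinished block contributes $O(\sqrt N)$ to $\mathcal I_N$. The finitely many early epochs contribute an almost surely finite amount.

By Minkowski's determinant inequality, $D$ is superadditive. So (21) and (24) give
$$
\|\hat H-\mathcal I_N\|\le c\sqrt{N\log\log N},\qquad D(\hat H)\ge\tau N-c\sqrt{N\log\log N}.
$$
The determinant is Lipschitz on bounded sets, and hence $\operatorname{eff}_N\ge\tau-c\sqrt{\log\log N/N}$.

For $\tau=1$, combine this with (i) and Theorem 1. Every limit point of $\mathcal I_*^{-1/2}(\mathcal I_N/N)\mathcal I_*^{-1/2}$ has determinant at least one and trace at most $n$, so it equals $I$. This proves (ii).

*Step 7: asymptotic normality.* Summing Lemma 1(b) over epochs gives, almost surely and uniformly in $i$,
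$$
\Big|\sum_{t\le N}e_t\varphi_{t-i}\Big|=O\big(\sqrt{(i+1)N\log\log N}\big).
$$
The argument for (25), applied to $[1,N]$, then gives $|\check\theta_N-\theta_\circ|=O(\sqrt{\log\log N/N})$.

The filter $1/C(q;\theta)-1/C(q;\theta_\circ)$ has impulse response $O(|\tilde\theta|\rho^i)$. So (19) yields
$$
\sum_{t\le N}\big(\varepsilon_t(\theta)^2-e_t^2\big)=-2\tilde\theta^\top\sum_{t\le N}e_t\psi_t+\tilde\theta^\top\mathcal I_{N-1}\tilde\theta+O\big(|\tilde\theta|^2\sqrt{N\log\log N}+N|\tilde\theta|^3\big).
$$
The remainder is $o(1)$ both at $\check\theta_N$ and at the minimizer of the quadratic part, which lies in $\Theta$ for large $N$. Comparing the two values gives
$$
\check\theta_N-\theta_\circ=\mathcal I_{N-1}^{-1}\sum_{t\le N}e_t\psi_t+o(N^{-1/2}).
$$
The martingale differences $e_t\psi_t$ have bounded fourth moments, and their average conditional covariance tends to $\lambda\mathcal I_*$. The martingale central limit theorem proves (iii). ∎

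### 4.3 A design with explicit probing signals

The dynamic program is expensive at high model orders. For symmetric limits it can be replaced by a search over one frequency. Define
$$
a(\omega;\theta)=\Big(\max\Big\{\frac1{d_{\max}},\frac{|g(e^{\mathrm i\omega};\theta)|}{\delta_{\max}}\Big\}\Big)^{-1},\qquad p(\omega;\theta)=\tfrac12a(\omega;\theta)^2\,\big|W^{1/2}F(e^{\mathrm i\omega};\theta)\big|^2.
$$
In the block of length $k$, let $\omega_k$ maximize $p(\cdot;\hat\theta_{j-1})$ over $\{0,\pi/k,\dots,\pi\}$. Replace (18) by
$$
\boxed{\,v_s=(1-\kappa^{s-1})\,a(\omega_k;\hat\theta_{j-1})\cos(\omega_ks+\phi_k),\,} \tag{26}
$$
where $\phi_k\in\{0,\pi/2,\pi,3\pi/2\}$ maximizes $f(v,0)$. For fixed orders, planning a block of length $k$ takes $O(k)$ operations, and $\hat\mu_j$ is not needed.

**Theorem 3.** *Let Assumptions 1–3 hold, with $d_{\min}=-d_{\max}$ and $\delta_{\min}=-\delta_{\max}$. The design with (26) satisfies Theorem 2(i). Almost surely, for all large $N$,*
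$$
\operatorname{eff}_N\ge\frac15-c\sqrt{\frac{\log\log N}{N}}.
$$

*Proof.* Lemma 2(a), applied to the sinusoid on all integers, gives $v\in\mathcal V_k(\hat\theta_{j-1})$. So Steps 1 and 2 above are unchanged. By Steps 4–6, it suffices to prove (22) with $\tau=1/5$.

Take $W=W_k$. At $\theta_\circ$, put
$$
p_*=\max_\omega p(\omega;\theta_\circ),\qquad p_0=\bar\psi^\top W\bar\psi+\lambda\sum_{i\ge0}\Gamma_i^\top W\Gamma_i.
$$
Let $d_1,\dots,d_N$ satisfy (3), and let $\hat d$ be the Fourier transform of this sequence extended by zero. Since $a^{-2}\le d_{\max}^{-2}+|g|^2\delta_{\max}^{-2}$, Parseval's identity gives
$$
\sum_t|W^{1/2}F(q)d_t|^2\le\frac{2p_*}{2\pi}\int_{-\pi}^{\pi}\frac{|\hat d(\omega)|^2}{a(\omega;\theta_\circ)^2}\,d\omega\le4p_*N+c.
$$
The constant accounts for the response after time $N$. By (4) and the triangle inequality in $L^2$, which allows any dependence between $d$ and $e$,
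$$
1=\operatorname{tr}(W\mathcal I_*)\le\big(\sqrt{p_0}+2\sqrt{p_*}\big)^2\le5(p_0+p_*).
$$

The average of $f(v,0)$ over the four phases is $k(\bar\psi^\top W\bar\psi+p(\omega_k))+O(1)$, evaluated at $\hat\theta_{j-1}$. Apply (12) to the singleton $\mathcal V=\{v\}$ with $\nu=\mu$. Since $p$ is Lipschitz in $(\omega,\theta)$, (6) and (20) give
$$
V_0\ge k(p_0+p_*)-c(1+km_j)\ge k/5-c(1+km_j).
$$
Equality holds in (13) for a singleton, so the martingale argument of Step 3 gives (22). ∎

## 5 Examples

### 5.1 Comparison with the one-step rule

The rule of [1, Theorem 3] maximizes $\psi_{t+1}^\top R_t\psi_{t+1}$, where $R_t^{-1}=R_0^{-1}+\sum_{i\le t}\psi_i\psi_i^\top$ and $R_0\succ0$. It does so over the values of $d_t$ allowed by the next perturbation limit. Here we let it use the true parameter.

Even then it can violate limits that fall outside the feasibility condition of [1]. If $g=1+3q^{-1}$ and $\mathbb D=\mathbb Y=[-1,1]$, it starts with $d_1=\pm1$, which forces $|\delta_3|\ge2$. It can also be inefficient when the perturbation limit is never active.

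**Proposition 3.** *Take $n_a=n_\beta=1$, $n_c=0$, $r_t=0$ and a constant $K$, with closed loop*
$$
y_{t+1}=py_t+d_t+e_{t+1},\qquad 0<p<1.
$$
*Let Assumption 1 hold, $\mathbb D=[-1,1]$ and $\mathbb Y=\mathbb D/(1-p)$. The one-step rule satisfies, almost surely,*
$$
\lim_N\operatorname{eff}_N\le\Big(1+\frac{p^2}{(1+\lambda)(1-p^2)}\Big)^{-1/2}.
$$
*The right side tends to zero as $p\to1$.*

*Proof.* Every $\mathbb D$-valued signal satisfies (3). The gradient $\psi_{t+1}=[d_t-Ky_t,-y_t]^\top$ is a linear image of $[d_t,y_t]^\top$ with determinant $-1$, so we may use the latter coordinates.

Let $x_{t-1}$ be the off-diagonal entry of $R_t^{-1}$ in these coordinates, so that $x_t=x_{t-1}+d_ty_t$. The rule picks $d_t=\pm1$ with $x_{t-1}d_ty_t\le0$. Hence $|x_t|\le\max\{|x_{t-1}|,|y_t|\}$, and $N^{-1}\sum_{t\le N}d_ty_t\to0$ by Lemma 1(a). Squaring the system equation and averaging now gives
$$
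\det(\mathcal I_N/N)\to\frac{1+\lambda}{1-p^2}.
$$

For comparison, let $d_t$ be a stationary symmetric Markov chain on $\{\pm1\}$, independent of the noise, with correlation $p^i$ at lag $i$. Then
$$
\mathbb E\,d_ty_t\to\frac p{1-p^2},\qquad\mathbb E\,y_t^2\to\frac{1+\lambda}{1-p^2}+\frac{2p^2}{(1-p^2)^2}.
$$
Thus $\det\mathcal I_*\ge(1+\lambda)/(1-p^2)+p^2/(1-p^2)^2$, and (5) gives the claim. ∎

For $p=0.99$ and $\lambda=10^{-4}$, the bound is below $0.15$.

### 5.2 Sharpness of the rate

Consider $y_{t+1}=\theta d_t+e_{t+1}$ with $K=0$, standard Gaussian noise, $\Theta=[1,2]$ and $\mathbb D=\mathbb Y=[-1,1]$. Here $\mathcal I_*=\theta^{-2}$, and the oracle input $d_t=1/\theta$ has $\operatorname{eff}_N=1$ for every $N$. Any loss is therefore caused by not knowing the system. The following bound is an analogue of Farrell's bound for sequential tests [20]. Its proof uses the second-moment method for mixtures [21].

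**Theorem 4.** *In this example, consider a possibly randomized design that uses only the observed data. Suppose that, under every $\theta\in[1,2]$, it satisfies (3) at all times with probability at least $1-\alpha$. Then for every $\theta\in[1,2)$,*
$$
\mathbb P_\theta\Big(\operatorname{eff}_N\le1-\tfrac14\sqrt{\log\log N/N}\ \text{ for infinitely many }N\Big)\ge1-\alpha.
$$

*Proof.* For $J<j\le2J$, put $x_j=2^{-j}\sqrt{(\log J)/2}$. Take $J\ge3$ so large that all $\theta+x_j\le2$. The event
$$
\mathcal A_j=\{|d_t|\le1/(\theta+x_j)\ \text{ for all }t\le4^j\}
$$
has probability at least $1-\alpha$ under $\theta+x_j$. Up to time $4^j$, the likelihood ratio of $\theta+x_j$ to $\theta$ is
$$
Z_j=\exp\sum_{t\le4^j}\big(x_jd_{t-1}e_t-\tfrac12x_j^2d_{t-1}^2\big).
$$

Let $i\le j$ and condition on the data up to time $4^i$. Then $Z_iZ_j$ becomes a mean-one exponential martingale multiplied by $\exp(x_ix_j\sum_{t\le4^i}d_{t-1}^2)$. Since $|d_t|\le1$,
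$$
\mathbb E_\theta Z_iZ_j\le\exp(x_ix_j4^i)=(\sqrt J)^{2^{i-j}}\le1+2^{i-j}\sqrt J.
$$
The average $\bar Z$ of the $J$ ratios thus satisfies $\mathbb E_\theta(\bar Z-1)^2\le3/\sqrt J$. With $\mathcal A=\bigcup_j\mathcal A_j$,
$$
\mathbb P_\theta(\mathcal A)\ge\mathbb E_\theta[\bar Z\mathbf 1_{\mathcal A}]-\mathbb E_\theta|\bar Z-1|\ge1-\alpha-\sqrt3\,J^{-1/4}.
$$

On $\mathcal A_j$, with $N=4^j$, we have $\operatorname{eff}_N\le\theta^2/(\theta+x_j)^2\le1-x_j/2$. Also $\log\log N\le2\log J$, so $x_j\ge\frac12\sqrt{\log\log N/N}$. The stated inequality therefore holds for some $N>4^J$ with probability at least $1-\alpha-o(1)$. Let $J\to\infty$. ∎

The choice $\alpha=0$ is not possible in Theorem 2. In this example the laws of any finite data record are mutually absolutely continuous. Meeting the limits almost surely at $\theta=2$ therefore forces $|d_t|\le1/2$ under every $\theta$, so that $\operatorname{eff}_N\le\theta^2/4$.

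## 6 Conclusion

Under Assumptions 1–3, an unknown ARMAX system can be probed within hard perturbation limits, with any confidence below one, at no asymptotic loss of D-efficiency against an oracle subject to the same limits. The loss after $N$ samples is at most of order $\sqrt{\log\log N/N}$, and this order is unavoidable in general. For symmetric limits, explicit sinusoids retain at least one fifth of the optimal efficiency. We have not shown that these guarantees persist when the global fits are replaced by a recursive prediction error method.

## Appendix A: Proof of Lemma 1

The envelope $w_t$ is dominated by a stationary ergodic process with all moments finite. Hence $\sum_{t\le N}w_t^4\le cN$ almost surely for all large $N$. Also $\mathbb E[w_t^4\mid\mathcal F_{t-1}]\le cw_{t-1}^4$. The first $j$ epochs have total length at most $cN_j$.

(a) Let $p_t\in[0,1]$ be deterministic weights with finite support, and put $p_t'=(1-\kappa)\sum_{i\ge0}\kappa^ip_{t+i}$. Then $p_t'\in[0,1]$ and $\sum p_t'\le\sum p_t$. By Cauchy–Schwarz,
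$$
\sum p_tw_t^2\le c\sum p_t+c\sum p_t'e_t^2.
$$
Choose $b>0$ with $\log\mathbb E\exp(be_1^2)\le1$. Jensen's inequality gives $\mathbb E\exp(bp_t'e_t^2)\le\exp(p_t')$. By independence and Markov's inequality,
$$
\mathbb P\Big(b\sum p_t'e_t^2>\sum p_t+3j\Big)\le\exp(-3j).
$$
Apply this to the indicators of the at most $c16^j$ intervals. Apply it also to $p_t=\max\{\kappa^{s-1},\kappa^{k-s}\}$ on $E_j$, whose sum is at most $c2^j$. Since $16<\exp(3)$, the failure probabilities are summable. The claims follow from Borel–Cantelli and $\sigma_t\le m_j+p_t$.

(b) We use the supermartingale of [19]. For every real $b$, the inequality $\exp(x-x^2/2)\le1+x+x^2/2$ shows that
$$
\exp\sum_t\Big(bX_t-\frac{b^2}2\big(X_t^2+\mathbb E[X_t^2\mid\mathcal F_{t-1}]\big)\Big),\qquad X_t=X_t^{j,i},
$$
is a supermartingale as the sum runs over initial segments of $E_j$.

Put $x=i+2\log j$ and $b=\pm\sqrt{x/N_j}$. By the maximal inequality, the exponent ever exceeds $x$ with probability at most $j^{-2}\exp(-i)$. These probabilities are summable over $i$ and $j$.

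By the moment bounds above, eventually $\sum_{E_j}(X_t^2+\mathbb E[X_t^2\mid\mathcal F_{t-1}])\le cN_j$, uniformly in $i$. So eventually every partial sum has modulus at most $c\sqrt{xN_j}\le c'\sqrt{i+1}\,\ell_jN_j$. ∎
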